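# The Optimality of Self-adapting Robustness in Demand Learning

Claude

*Autonomous unpublished manuscript*

We study dynamic pricing when the demand model is one of $m$ candidates and prices can change only on fixed dates. Chen et al. (2020) proposed to manage the resulting risk by optimizing against an ambiguity set that shrinks as sales accumulate. We prove that a multistage form of this principle determines what any learning policy can achieve. Consider a deterministic game in which nature reports demand and a model is discarded once its distance from the reports exceeds a given radius. Let $\rho^*$ be the radius at which the seller can no longer guarantee a loss target. Under Gaussian noise, the minimax probability of missing that target lies between $\Phi(-\rho^*-z_{1/m})$ and $\Phi(-\rho^*+z_{1/m})$, where $z_{1/m}$ is the upper $1/m$ normal quantile. This holds for every horizon, arrival pattern, family of demand curves, and loss function. The bounds coincide for two models, and neither offset can be reduced by a fixed amount in general. We extend the equivalence to sub-exponential demand and to expected loss. We also solve the game in two cases, which gives explicit formulas for how the optimal value at risk depends on customer arrivals.

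*Key words:* dynamic pricing, demand learning, robust optimization, ambiguity sets, value at risk, minimax optimality

*History:* January 2027.

## 1. Introduction

A retailer who revises prices weekly cannot correct a poor price until a week of customers has seen it. If the demand curve is unknown, a few such decisions can determine the outcome of a season. The retailer therefore cares about the probability of a large loss as well as the average loss.

Chen et al. (2020) formulated this problem and introduced adaptively robust learning (ARL). Their policy keeps the demand models that remain plausible and posts the price with the best worst-case revenue over them. They bound its regret in terms of the arrival pattern and find numerically that it reduces value at risk. This leaves three questions. What is the smallest risk that any policy can achieve for a given instance and arrival pattern? Can robust optimization over a shrinking set attain it? How large should the set be?

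It is not evident that robust optimization should suffice. A general policy can randomize, retain a full posterior, and return to a model that once looked unlikely. A robust policy discards models permanently and treats noise as an adversary. Moreover, the squared noise in a season grows with the number of periods, so an adversary given that much room appears far too strong.

We show that, once the sales data are suitably filtered, the learning problem is equivalent to a deterministic robust problem. The radius that corresponds to a failure probability $\delta$ is the normal quantile $z_\delta$, up to an additive error of $z_{1/m}\le\sqrt{2\log m}$. This error does not depend on the horizon, the traffic, the prices, or the separation between demand curves.

### 1.1. Contributions

1. **Ambiguity sets.** We construct nested ambiguity sets that retain the true model throughout the season with probability $1-\delta$, at any radius above $z_\delta+z_{1/m}$ (Theorem 1).

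2. **Equivalence.** Our main result is that a deterministic game over these sets determines the optimal risk among all policies (Theorems 2 and 3). No multiplicative factor is lost in the objective. The characterization is exact for two models, and both offsets are sharp as $m$ grows (Proposition 1).

3. **Extensions.** Every policy is dominated by a robust one, model by model and at several confidence levels at once, up to a shift in those levels (Corollary 1). Versions of the equivalence hold for sub-exponential demand and for expected loss (Theorems 4 and 5).

4. **Solved instances.** With two models, a fixed price schedule followed by a single test exactly minimizes value at risk (Proposition 2). With linear demand and an unknown intercept, the leading term of the optimal value at risk depends on arrivals through one growth ratio (Proposition 3).

### 1.2. Novelty and Related Literature

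Pricing with finitely many demand models is studied by Harrison et al. (2012) and Cheung et al. (2017), who focus on the growth of expected regret. The revised version of Chen et al. (2020) removes their separability assumption and allows other risk adjustments (Pakiman et al. 2025). Its contributions are upper bounds and comparisons with particular benchmarks. We compare against all policies, on each instance.

Van Parys et al. (2021) and Sutter et al. (2024) prove that distributionally robust optimization is optimal in a large-deviations limit, for a single decision based on passively collected data. Donoho (1994) relates Gaussian and bounded noise in the estimation of linear functionals. Our result is a finite-sample counterpart for sequences of decisions that generate their own data. The game belongs to minimax adaptive control (Didinsky and Başar 1994, Rantzer 2021), and related dynamic programs over confidence sets appear in Bielecki et al. (2019). Those papers take the robust formulation as their starting point. An exact link between risk-sensitive control and games is classical for linear-quadratic systems (Jacobson 1973).

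For general interactive learning, Foster et al. (2023) bound minimax expected regret using the decision-estimation coefficient. Their bounds allow a new decision after every observation. They differ by logarithmic factors and by a factor of order $\sqrt{\log m}$ in the radius. Chen et al. (2024) and Bongole et al. (2026) develop lower bounds for quantiles. Closest to our work, Komiyama et al. (2022) and Vijayan (2025) express the optimal error exponent of fixed-budget identification through a deterministic game. Their results concern the limit of large budgets. Under Gaussian noise, ours bounds the probability itself at every budget, for arbitrary losses and batch sizes.

Our lower bound uses a standard change of measure, in a form equivalent to fully adaptive composition for Gaussian differential privacy (Smith and Thakurta 2022). The main new step is the filter that matches it. The filter draws on defensive forecasting (Vovk et al. 2005) and on the Gaussian potentials and continuous-time hedging of Freund (2001, 2009). Its discrete version uses second-order exponential weights as in Wintenberger (2017).

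## 2. Problem Formulation

A firm sells a product in periods $t\in[T]:=\{1,\dots,T\}$. The true demand parameter $\theta^0$ belongs to a known set $\Theta$ with $m\ge2$ elements. Under model $\theta$, a customer facing price $p$ has mean demand $\mu_t(p;\theta)$ and yields expected revenue $r_t(p;\theta):=p\mu_t(p;\theta)$. The functions $\mu_t$ are arbitrary. Each period has three steps:

1. The firm posts a price $p_t$ from a finite set $\mathcal P_t$.
2. A number $N_t\ge1$ of customers arrive.
3. The firm observes $N_t$ and the demands $D_{t1},\dots,D_{tN_t}$.

A policy $\pi$ may use all past observations and may randomize. The following assumption is in force except in §4.2.

**Assumption 1.** Given the past, $p_t$, and $N_t$, the demands in period $t$ are independent and normal with mean $\mu_t(p_t;\theta^0)$ and known variance $\sigma^2$.

The firm knows only that $(N_1,\dots,N_T)$ belongs to a finite set $\mathcal N$. An *arrival rule* $\nu$ specifies each $N_t$ as a function of $p_1,\dots,p_t$, such that the resulting pattern lies in $\mathcal N$. A known pattern corresponds to $|\mathcal N|=1$. Remark 1 covers unknown patterns that do not respond to prices.

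The *trajectory* is $h:=(p_1,N_1,\dots,p_T,N_T)$, and a *loss* is any real function $L(h;\theta)$. The leading example is regret,

$$\sum_{t=1}^T N_t\Delta_t(p_t;\theta),\qquad \Delta_t(p;\theta):=\max_{p'\in\mathcal P_t}r_t(p';\theta)-r_t(p;\theta).$$

Dividing by the complete-information revenue gives the loss behind the relative value at risk of Chen et al. (2020). One may also add costs for price changes or normalize by any benchmark that depends on the arrival pattern.

The value at risk of a policy and its minimax value are

$$\mathrm{VaR}_\delta(\pi;\theta):=\min\{x:\mathbb P^{\pi,\nu}_\theta(L(h;\theta)>x)\le\delta\text{ for all }\nu\},\qquad \mathrm{VaR}^*_\delta:=\min_\pi\max_{\theta\in\Theta}\mathrm{VaR}_\delta(\pi;\theta).$$

The minima exist because $L$ takes finitely many values. We write $\Phi$ for the standard normal distribution function and $z_\delta:=\Phi^{-1}(1-\delta)$.

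## 3. Filtered Robust Learning Framework

In §3.1, we define the deterministic game. In §3.2, we construct a filter that converts sales into moves of this game. In §3.3, we combine the two and state the equivalence.

### 3.1. Ambiguity Sets and the Robust Pricing Game

In period $t$ of the game, the firm posts $p_t$. Nature then chooses $N_t$, consistently with $\mathcal N$, and a *report* $y_t\in\mathbb R$ of mean demand. Define

$$A_t(\theta):=\frac1{\sigma^2}\sum_{s=1}^tN_s\big(y_s-\mu_s(p_s;\theta)\big)^2,\qquad \mathcal U_t(\rho):=\{\theta\in\Theta:A_t(\theta)\le\rho^2\}.\tag{1}$$

These ambiguity sets shrink over time. The firm pays the largest loss among the models that survive the season, so the value at radius $\rho\ge0$ is

$$V(\rho):=\min_{p_1}\max_{N_1,y_1}\cdots\min_{p_T}\max_{N_T,y_T}\ \max_{\theta\in\mathcal U_T(\rho)}L(h;\theta),\tag{2}$$

with $\max\emptyset=-\infty$. The function $V$ is nondecreasing, and its definition involves no probabilities. Unlike the one-period problem solved by ARL, (2) accounts for the effect of a price on later ambiguity sets.

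It is useful to allow several targets, each with its own radius.

**Definition 1.** A *target game* is specified by $J\ge2$ triples $(\theta_j,\mathcal F_j,\rho_j)$, where $\theta_j\in\Theta$, $\mathcal F_j$ is a set of trajectories, and $\rho_j\ge0$. Models may repeat. Nature wins a play if $h\in\mathcal F_j$ and $A_T(\theta_j)\le\rho_j^2$ for some $j$. Otherwise the firm wins.

The set $\mathcal F_j$ contains the outcomes to be avoided under $\theta_j$. Exactly one player has a winning strategy. If it is the firm, then the firm also wins at some slightly larger radii $\bar\rho_j>\rho_j$ (Lemma EC.2).

### 3.2. Construction and Coverage of the Reports

The obvious report is the average demand in the period. With that choice, $A_T(\theta^0)$ is chi-squared with $T$ degrees of freedom, and the radius must grow like $\sqrt T$. The following filter avoids this growth.

Fix radii $\bar\rho_j>\rho_j\ge0$ and let $\kappa:=z_{1/J}$. Choose $\kappa'$ with $0<\kappa'-\kappa<\min_j(\bar\rho_j-\rho_j)$, and define $\gamma$ by $\Phi(\gamma)=J\Phi(-\kappa')<1$. Then choose $\tau_j>\bar\rho_j$ close enough to $\bar\rho_j$ that

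$$\kappa'\tau_j+\gamma\sqrt{\tau_j^2-\bar\rho_j^2}\le\bar\rho_j(\bar\rho_j-\rho_j+\kappa).\tag{3}$$

This is possible because the left side tends to $\kappa'\bar\rho_j$. Define the potentials

$$\psi_j(S,C):=\Phi\!\left(\frac{S-\kappa'\tau_j}{\sqrt{\tau_j^2-C}}\right).$$

After period $t$, the firm simulates an independent Brownian bridge $B^\circ$ on $[0,N_t]$ and sets

$$X(s):=\frac{s}{\sigma N_t}\sum_{i=1}^{N_t}D_{ti}+B^\circ(s),\qquad a_j:=\frac{\mu_t(p_t;\theta_j)}\sigma .$$

Each index $j$ has a score $S_j$ and a charge $C_j$. Both start at zero and carry over between periods. The index is *active* while $C_j<\bar\rho_j^2$, and its variables are frozen afterwards. Active indices evolve on $[0,N_t]$ according to

$$dS_j=(a_j-Y)(dX-Y\,ds),\qquad dC_j=(a_j-Y)^2ds,\qquad Y:=\frac{\sum_{j\text{ active}}\omega_ja_j}{\sum_{j\text{ active}}\omega_j},\tag{4}$$

where $\omega_j:=\partial_S\psi_j(S_j,C_j)>0$. If no index is active, set $Y:=0$. The report is $y_t:=(\sigma/N_t)\int_0^{N_t}Y\,ds$.

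**Theorem 1 (Coverage).** *However prices and arrivals are chosen from past information, these reports satisfy*

$$\mathbb P_{\theta_j}\big(A_T(\theta_j)>\bar\rho_j^2\big)\le\Phi(-\rho_j+z_{1/J})\qquad\text{for every }j\in[J].$$

To see why, view $\psi_j$ as the value of a bet that pays one if model $j$ ends with a high score. The weights in (4) make the portfolio of all $J$ bets riskless. The portfolio costs less than one, so no score can become high. The score of the true model, however, drifts upward at the same rate as its charge. That model can therefore collect a large charge only after one unlikely Gaussian deviation.

For example, with four models and $\delta=5\%$, a radius of $2.32$ suffices for every horizon. Period averages would require about $3.9$ when $T=8$ and $10.6$ when $T=90$.

### 3.3. Filtered Robust Policy and Its Optimality

Suppose the firm can win a target game. The *filtered robust* (FR) policy follows a winning strategy for slightly larger radii $\bar\rho_j$ and treats the reports of §3.2 as nature's moves.

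**Theorem 2 (Equivalence of Learning and the Robust Game).** *Consider any target game.*

*(a) If the firm has a winning strategy, then for every arrival rule the FR policy satisfies*

$$\mathbb P_{\theta_j}(h\in\mathcal F_j)\le\Phi(-\rho_j+z_{1/J})\qquad\text{for all }j.$$

*(b) If nature has a winning strategy, then there is an arrival rule under which every policy satisfies*

$$\mathbb P_{\theta_j}(h\in\mathcal F_j)\ge\Phi(-\rho_j-z_{1/J})\qquad\text{for some }j.$$

Taking one target per model answers the questions of §1.

**Theorem 3 (Minimax Risk).**

*(a) Fix a target $x$, and suppose that $\rho^*:=\inf\{\rho\ge0:V(\rho)>x\}$ is positive and finite. Then*

$$\Phi(-\rho^*-z_{1/m})\le\inf_\pi\max_{\theta,\nu}\mathbb P^{\pi,\nu}_\theta\big(L(h;\theta)>x\big)\le\Phi(-\rho^*+z_{1/m}).$$

*(b) For every $\delta\in(0,1/2]$,*

$$\sup_{0\le\rho<z_\delta-z_{1/m}}V(\rho)\ \le\ \mathrm{VaR}^*_\delta\ \le\ V(z_\delta+z_{1/m}),$$

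*and an FR policy achieves the upper bound.*

Since $z_{1/2}=0$, part (a) is an identity for two models. The lower bound in (b) is informative when $\delta<1/m$. For larger $\delta$, it can be applied to any subfamily of $\Theta$, with $m$ replaced by the size of that subfamily. The proofs do not use the interpretation of $p_t$ as a price, so they also cover Gaussian bandits and active testing over finite model classes.

Both offsets are needed.

**Proposition 1 (Sharpness).** *Fix $\varepsilon>0$. The following instances exist for all sufficiently large $m$, with a known arrival pattern and regret as the loss.*

*(a) For fixed $\delta\in(0,1/2]$, an instance with $V(z_\delta+z_{1/m}-\varepsilon)=0$ and $\mathrm{VaR}^*_\delta=1$.*

*(b) For fixed $\rho>0$, an instance with $V(\rho)=1$ and $\mathrm{VaR}^*_\delta=0$, where $\delta$ solves $\rho=z_\delta-z_{1/m}+\varepsilon$.*

**Remark 1.** Suppose the arrival pattern is unknown but fixed in advance. Theorem 2(a) is unaffected. In Theorem 2(b), every policy satisfies the inequality for some $j$ and some fixed pattern, with $z_{1/(J|\mathcal N|)}$ in place of $z_{1/J}$.

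**Remark 2.** Infinite model classes can be handled by covering. Suppose each model $\theta'$ has a representative $\theta\in\Theta$ such that, on every trajectory, $\sum_tN_t(\mu_t(p_t;\theta')-\mu_t(p_t;\theta))^2\le\sigma^2\varepsilon_1^2$ and $L(h;\theta')\le L(h;\theta)+\varepsilon_2$. Then an FR policy has value at risk at most $V(z_\delta+z_{1/m}+\varepsilon_1)+\varepsilon_2$ over the whole class.

## 4. Risk and Revenue under Filtered Robust Policies

In §4.1, we compare FR policies with arbitrary benchmarks. In §4.2, we drop the Gaussian assumption. In §4.3, we consider expected loss.

### 4.1. Comparison with Arbitrary Policies

A firm may care about several quantiles and may accept different losses under different models. Theorem 2 accommodates both preferences.

**Corollary 1 (Dominance).** *Let $\pi$ be any policy. For $k\in[K]$, let $\delta_k\in(0,1/2]$ and let $\delta'_k$ satisfy $z_{\delta'_k}>z_{\delta_k}+2z_{1/(mK)}$. There is a single FR policy $\hat\pi$ with*

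$$\mathrm{VaR}_{\delta_k}(\hat\pi;\theta)\le\mathrm{VaR}_{\delta'_k}(\pi;\theta)\qquad\text{for all }\theta\in\Theta,\ k\in[K].$$

The benchmark may be follow-the-leader, an upper-confidence-bound policy, or a Bayesian optimum. For fixed $m$ and $K$, one can take $\log\delta'_k/\log\delta_k\to1$ as $\delta_k\to0$.

The equivalence also gives an exchange rate between noise and confidence. The game depends on $\sigma$ and $\rho$ only through $\sigma\rho$. By Theorem 3(b), a minimax value at risk attainable at $(\sigma,\delta)$ is attainable at $(\sigma',\delta')$ whenever $\delta,\delta'\le1/2$ and

$$\sigma'(z_{\delta'}+z_{1/m})<\sigma(z_\delta-z_{1/m}).$$

Thus lower noise buys higher confidence without additional price changes. The usual device of running several copies of a policy is unavailable here, because the copies would request different prices on the same date.

### 4.2. Sub-exponential Demand

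Let $\Gamma:=\max_{t,p,\theta,\theta'}|\mu_t(p;\theta)-\mu_t(p;\theta')|$ and $g:=1+2\Gamma^2/\sigma^2$.

**Assumption 2.** Given everything that precedes it, each noise term $\zeta=D_{ti}-\mu_t(p_t;\theta^0)$ satisfies $\mathbb E[e^{\lambda\zeta}]\le e^{\lambda^2\sigma^2/2}$ for $|\lambda|\le\Gamma/\sigma^2$.

Sub-exponential noise with parameters $(v,b)$ satisfies this assumption with $\sigma^2=\max\{v^2,b\Gamma\}$.

We replace (4) by a deterministic filter that processes one customer at a time. Fix an integer $k\ge g$, start from $S_\theta=C_\theta=0$, and write $a_\theta:=\mu_t(p_t;\theta)/\sigma$. Before reading a demand $D$, form probability weights and a forecast

$$w_\theta\propto\exp\!\Big(\frac{S_\theta}k-\frac{gC_\theta}{2k^2}\Big),\qquad Y:=\sum_\theta w_\theta a_\theta.\tag{5}$$

Then add $(a_\theta-Y)(D/\sigma-Y)$ to $S_\theta$ and $(a_\theta-Y)^2$ to $C_\theta$. The report $y_t$ is $\sigma$ times the average forecast in period $t$. This takes $O(m)$ operations per customer.

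**Theorem 4 (Sub-exponential Demand).** *For every $\delta\in(0,1)$, there is a deterministic policy based on (5) that, under every noise distribution satisfying Assumption 2, has*

$$\max_\theta\mathrm{VaR}_\delta(\pi;\theta)\le V\Big(\sqrt{2\log(1/\delta)}+4\sqrt{g\log m}\Big).$$

Gaussian noise satisfies Assumption 2, so the lower bound of Theorem 3(b) applies to the worst case over this class. Because $\sqrt{2\log(1/\delta)}-z_\delta$ is bounded for $\delta\le1/2$, the two radii differ by $O(\sqrt{g\log m})$.

### 4.3. Expected Loss

For expected loss, implausible models should be discounted instead of discarded. Let $L\ge0$, and let $W(\lambda)$ be the value of (2) when its terminal payoff is replaced by

$$\max_{\theta\in\Theta}\ L(h;\theta)\,e^{-\lambda A_T(\theta)/2}.$$

**Theorem 5 (Minimax Expected Loss).** *Under Assumption 1, for every $\varepsilon\in(0,1)$,*

$$m^{-1-1/\varepsilon}\,W(1+\varepsilon)\le\inf_\pi\max_{\theta,\nu}\mathbb E^{\pi,\nu}_\theta[L(h;\theta)]\le m^{1+1/\varepsilon}\,W(1-\varepsilon).$$

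Changing $\lambda$ is the same as rescaling $\sigma^2$. For a fixed number of models, Theorem 5 therefore determines minimax expected regret up to a constant and a small change in the noise level, uniformly over demand curves and arrival patterns. Its dependence on $m$ is weaker than that obtained by Foster et al. (2023) for one customer per period.

## 5. Solved Instances

Backward induction for (2) tracks $A_t(\theta)$ and the accumulated loss of every model, and we do not claim that it is efficient for large $m$. This section solves the game directly for two models (§5.1) and for an unknown intercept (§5.2).

### 5.1. Two Demand Models

Let $\Theta=\{\theta^1,\theta^2\}$, let the arrival pattern be known, and let the loss be regret. For a price schedule $\mathbf p=(p_1,\dots,p_T)$, define

$$I_t(\mathbf p):=\frac1{\sigma^2}\sum_{s=1}^tN_s\big(\mu_s(p_s;\theta^1)-\mu_s(p_s;\theta^2)\big)^2.$$

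Let $\tilde t(\mathbf p)$ be the first period with $I_t(\mathbf p)\ge4z_\delta^2$, or $T$ if there is none.

**Proposition 2 (Exact Value at Risk).** *For $\delta\in(0,1/2)$,*

$$\mathrm{VaR}^*_\delta=\min_{\mathbf p}\max_{\theta\in\Theta}\sum_{t=1}^{\tilde t(\mathbf p)}N_t\Delta_t(p_t;\theta).$$

*An optimal policy follows a minimizing schedule through period $\tilde t(\mathbf p)$ and then prices optimally for the more likely model.*

Reacting to sales before the test is therefore of no value for this criterion, even when the curves cross. Hayashi (2009) proves a related statement for the error exponent of binary testing.

One-period robustness can be far from this optimum. Take prices $1,2,3$ with revenues $(1,1-\varepsilon,0)$ under one model and $(2,3-\varepsilon,3)$ under the other. The mean demands differ by one at every price, so the curves are separated. ARL opens at price 1 and incurs regret at least $N_1$ under the second model. Posting price 2 throughout costs $\varepsilon\sum_tN_t$ under either model.

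### 5.2. Linear Demand with an Unknown Intercept

Let $\mu_t(p;\theta)=\theta-\alpha p$ with known $\alpha>0$. Let $\Theta$ consist of $m$ positive points with equal spacing $\eta$, and let the feasible prices be the optimal prices $\theta/(2\alpha)$ of these models. The loss is the regret in periods $2,\dots,T$, which are the periods in which data are available. Write $M_t:=N_1+\dots+N_t$, let $M$ be the largest total traffic in $\mathcal N$, and define the *growth ratio*

$$G:=\max_{(N_1,\dots,N_T)\in\mathcal N}\ \max_{2\le t\le T}\frac{N_2+\dots+N_t}{N_1+\dots+N_{t-1}}.$$

**Proposition 3 (Effect of the Arrival Pattern).** *Let $T\ge2$ and $\delta\in(0,1/2]$. Suppose $(m-1)\eta\ge2\sigma z_\delta/\sqrt{N_1}$ for every pattern in $\mathcal N$. Then*

$$\Big|\sqrt{4\alpha\,\mathrm{VaR}^*_\delta}-\sigma z_\delta\sqrt G\Big|\le\sigma z_{1/m}\sqrt G+\frac{\eta\sqrt M}2 .$$

In particular, if $z_{1/m}$ and $\eta\sqrt{M/G}/\sigma$ are both $o(z_\delta)$, then

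$$\mathrm{VaR}^*_\delta=(1+o(1))\,\frac{G\sigma^2z_\delta^2}{4\alpha}.$$

When traffic is proportional to $e^{\beta t}$, the shape used in the experiments of Chen et al. (2020), we have $G=e^\beta$. A single formula thus covers decreasing, flat, and increasing arrivals. The policy needs no advance information about arrivals other than $G$.

For comparison, consider flat arrivals and follow-the-leader pricing from the unrounded sample mean. Its loss is $\frac{\sigma^2}{4\alpha}\sum_{t<T}\big(\frac1t\sum_{s\le t}Z_s\big)^2$ with independent standard normal $Z_s$. Its value at risk is therefore at least $\lambda_T\sigma^2z_\delta^2/(4\alpha)$, where $\lambda_T$ is the largest eigenvalue of this quadratic form. The sharpness of Hardy's inequality gives $\lambda_T\to4$. In the regime above and for long horizons, this rule carries at least $4-o(1)$ times the optimal risk. The same factor is known for least squares under deterministic disturbances (Hassibi and Kailath 2001).

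## 6. Conclusion

Self-adapting robustness was introduced as a practical compromise between learning and caution. We have shown that its multistage form characterizes the best attainable risk, up to a sharp additive change in the radius. The characterization separates the problem into a filter that does not depend on the loss function and an optimization problem that contains no randomness. Two questions remain open. One is which further demand families admit an efficient solution of the game. The other is whether an equally sharp equivalence holds when the loss depends on realized sales, as it does with limited inventory.

# Electronic Companion

Table EC.1 collects the notation. Two lemmas follow, and then the proofs in the order of the statements. Except in the proof of Proposition 3, we measure demand in units of $\sigma$, so that $\sigma=1$.

**Table EC.1** Summary of notation.

| Notation | Description |
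|---|---|
| $h$, $L$ | trajectory of prices and arrivals, and its loss |
| $y_t$, $A_t(\theta)$ | report, and squared distance from the reports to model $\theta$ |
| $V(\rho)$, $W(\lambda)$ | game values when models are discarded or discounted |
| $(\theta_j,\mathcal F_j,\rho_j)$ | model, failure set, and radius of target $j$ |
| $S$, $C$, $Y$ | score, charge, and forecast in a filter |
| $z_\delta$, $\kappa$ | $\Phi^{-1}(1-\delta)$ and $z_{1/J}$ |

**Lemma EC.1.** *Fix a policy and an arrival rule. Let $\mathbb P$ and $\mathbb Q$ be the laws of the interaction when period-$t$ demands are normal with unit variance and means $a_t$ and $y_t$, respectively, both functions of $p_1,\dots,p_t$. If $\sum_tN_t(a_t-y_t)^2\le\rho^2$ on an event $E$, then*

$$\mathbb P(E)\ge\Phi\big(\Phi^{-1}(\mathbb Q(E))-\rho\big).$$

**Proof.** Let $u_t:=\sqrt{N_t}(a_t-y_t)$ and $Z_t:=\sum_i(D_{ti}-y_t)/\sqrt{N_t}$. Under $\mathbb Q$, the variable $Z_t$ is standard normal given the past and $p_t$, and

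$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\sum_tu_tZ_t-\frac12\sum_tu_t^2\Big).\tag{EC.1}$$

The case $\rho=0$ follows at once, so let $\rho>0$. Set $\tilde u_t:=u_t\mathbf 1\{\sum_{s\le t}u_s^2\le\rho^2\}$ and $\tilde u_{T+1}:=(\rho^2-\sum_{t\le T}\tilde u_t^2)^{1/2}$. With an independent standard normal $Z_{T+1}$, let $H:=\sum_{t\le T+1}\tilde u_tZ_t$.

Successive conditioning gives $\mathbb E_{\mathbb Q}[e^{\lambda H-\lambda^2\rho^2/2}]=1$ for every $\lambda$, so $H$ is normal with mean zero and variance $\rho^2$. On $E$ we have $\tilde u_t=u_t$ for $t\le T$. Integrating out $Z_{T+1}$ therefore gives $\mathbb P(E)=\mathbb E_{\mathbb Q}[\mathbf 1_Ee^{H-\rho^2/2}]$. Among events of probability $q=\mathbb Q(E)$, this expectation is smallest for $\{H\le\rho\Phi^{-1}(q)\}$, where it equals $\Phi(\Phi^{-1}(q)-\rho)$. ∎

**Lemma EC.2.** *In a target game, either nature has a winning strategy in which $(N_t,y_t)$ is a function of $p_1,\dots,p_t$, or the firm has a Borel strategy that wins at some radii $\bar\rho_j>\rho_j$.*

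**Proof.** Describe a position by the partial trajectory $h_t$ and the vector $b$ of remaining budgets $b_j=\rho_j^2-A_t(\theta_j)$. Let $c_t(p,y)$ have coordinates $(y-\mu_t(p;\theta_j))^2$. Define

$$\mathcal K_T(h):=\{b:b_j\ge0\text{ and }h\in\mathcal F_j\text{ for some }j\},$$

$$\mathcal K_{t-1}(h_{t-1},p):=\bigcup_N\{b:b-Nc_t(p,y)\in\mathcal K_t(h_{t-1},p,N)\text{ for some }y\},$$

and $\mathcal K_{t-1}(h_{t-1}):=\bigcap_p\mathcal K_{t-1}(h_{t-1},p)$. The union and intersection run over finitely many feasible values.

By backward induction, membership in these sets is preserved when $b$ increases. We may therefore restrict $y$ to the compact interval spanned by the means $\mu_t(p;\theta_j)$. A second backward induction then shows that the sets are closed.

If $(\rho_j^2)_j\in\mathcal K_0$, nature can answer each price so that $b$ stays in $\mathcal K_t(h_t)$, and it wins. Otherwise, closedness gives radii $\bar\rho_j>\rho_j$ with $(\bar\rho_j^2)_j\notin\mathcal K_0$. Starting from these budgets, the firm posts the lowest $p$ with $b\notin\mathcal K_{t-1}(h_{t-1},p)$. This Borel rule keeps $b$ outside $\mathcal K_t(h_t)$ whatever nature does. ∎

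**Proof of Theorem 1.**

*Step 1: the filter is well defined.* Condition on the past, $p_t$, and $N_t$. Under model $\theta$, total demand is normal with mean $N_t\mu_t(p_t;\theta)$ and variance $N_t$. Hence $X(s)=\mu_t(p_t;\theta)s+B(s)$ for a standard Brownian motion $B$.

For a fixed active set, the coefficients of (4) are smooth on the region where $C_j<\tau_j^2$ for all $j$. They are bounded because $Y$ is a convex combination of the $a_j$. There is thus a unique nonexploding strong solution until the period ends or an active charge reaches $\bar\rho_j^2<\tau_j^2$. In the latter case we restart with the smaller active set, which happens at most $J$ times. The laws of $X$ under the candidate models are mutually absolutely continuous, so the solution is the same function of $X$ under all of them.

*Step 2: the total potential is constant.* Direct differentiation gives $\partial_C\psi_j+\frac12\partial_S^2\psi_j=0$. Since $d\langle S_j\rangle=dC_j$, Itô's formula and the definition of $Y$ give

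$$d\sum_{j=1}^J\psi_j(S_j,C_j)=\sum_{j\text{ active}}\omega_j(a_j-Y)\,(dX-Y\,ds)=0.$$

The sum therefore keeps its initial value $J\Phi(-\kappa')=\Phi(\gamma)$. All its terms are positive, so $\psi_j\le\Phi(\gamma)$ at all times. If index $j$ becomes frozen, then $C_j=\bar\rho_j^2$, and (3) yields

$$S_j-C_j\le\kappa'\tau_j+\gamma\sqrt{\tau_j^2-\bar\rho_j^2}-\bar\rho_j^2\le\bar\rho_j(\kappa-\rho_j).\tag{EC.2}$$

*Step 3: the true model is rarely frozen.* Under $\theta_j$, we have $dX-Y\,ds=(a_j-Y)\,ds+dB$. Thus $d(S_j-C_j)=(a_j-Y)\,dB$ while $j$ is active. The integrand is bounded, and its squared integral is $C_j$. Applying the exponential martingale in each period shows that the final values satisfy

$$\mathbb E_{\theta_j}\exp\big(\lambda(S_j-C_j)-\lambda^2C_j/2\big)=1\qquad\text{for all }\lambda\in\mathbb R.$$

Let $Z$ be an independent standard normal and set $H:=S_j-C_j+(\bar\rho_j^2-C_j)^{1/2}Z$. Then $H$ is normal with mean zero and variance $\bar\rho_j^2$. If $j$ is frozen, $H=S_j-C_j$. By (EC.2), this event has probability at most $\Phi(\kappa-\rho_j)$.

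*Step 4: passing to reports.* If $j$ is never frozen, Jensen's inequality gives $N_t(y_t-a_j)^2\le\int_0^{N_t}(Y-a_j)^2ds$ in every period. Summing yields $A_T(\theta_j)\le C_j<\bar\rho_j^2$. ∎

**Proof of Theorem 2.** (a) The strategy from Lemma EC.2 wins against every sequence of reports. Hence $h\in\mathcal F_j$ implies $A_T(\theta_j)>\bar\rho_j^2$, and Theorem 1 applies.

(b) Nature's strategy defines an arrival rule and reports $y_t(p_1,\dots,p_t)$. Fix any policy, and let $\mathbb Q$ be the law of the interaction under this rule when period-$t$ demands have mean $y_t$. Because nature wins against every price sequence, the events

$$E_j:=\{h\in\mathcal F_j,\ A_T(\theta_j)\le\rho_j^2\}$$

cover the sample space. Some $j$ therefore has $\mathbb Q(E_j)\ge1/J$. Lemma EC.1 gives $\mathbb P_{\theta_j}(E_j)\ge\Phi(-z_{1/J}-\rho_j)$. ∎

**Proof of Theorem 3.** Use one target per model, with failure set $\{h:L(h;\theta)>x\}$ and a common radius $\rho$. The firm wins exactly when $V(\rho)\le x$.

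For (a), let $\rho\uparrow\rho^*$ in Theorem 2(a) and $\rho\downarrow\rho^*$ in Theorem 2(b).

For the upper bound in (b), apply Theorem 2(a) with $\rho=z_\delta+z_{1/m}$ and $x=V(\rho)$. For the lower bound, take $0\le\rho<z_\delta-z_{1/m}$ and any $x<V(\rho)$. Under some model and arrival rule, every policy exceeds $x$ with probability at least $\Phi(-\rho-z_{1/m})>\delta$. Hence $\mathrm{VaR}^*_\delta>x$. ∎

**Proof of Proposition 1.** Let $\Theta=[m]$, with $m+1$ periods and one customer per period. In period $t\le m$ there is a single feasible price, and mean demand is $d\,\mathbf 1\{t=\theta\}$ for some $d>0$. The final period has one positive price for each $k$-element subset $I$ of $[m]$, with expected revenue $\mathbf 1\{\theta\in I\}$. Regret is thus $\mathbf 1\{\theta\notin I\}$. Adding a large multiple of $1/p$ to all final-period means makes the demand curves decreasing without affecting the argument.

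Nature can force regret one exactly when it can keep $k+1$ models through period $m$. The smallest ball containing $k+1$ of the vectors $d\,e_\theta\in\mathbb R^m$ has radius $d\sqrt{k/(k+1)}$. Hence $V(\rho)=\mathbf 1\{\rho\ge d\sqrt{k/(k+1)}\}$.

In the stochastic problem, selecting the $k$ largest demands is Bayes optimal for the uniform prior. Its failure probability is the same under every model, so it is minimax. That probability is $\mathbb P(d+Z<Z_{(k)})$, where $Z$ is standard normal and $Z_{(k)}$ is the $k$th largest of $m-1$ further independent standard normals.

Write $z:=z_{1/m}\sim\sqrt{2\log m}$. Shifting the normal density gives $\Phi(-x+a)\ge e^{ax-a^2/2}\Phi(-x)$ for $a>0$. The number of the $m-1$ normals that exceed $z-a$ is therefore binomial with mean $\ell\ge\frac12e^{az-a^2/2}$.

(a) Take $k=\lceil\log m\rceil$, $d=z_\delta+z-\varepsilon/2$, and $a=\varepsilon/4$. Since $\ell/k\to\infty$, Chebyshev's inequality gives $\mathbb P(Z_{(k)}>z-a)\to1$. The failure probability is at least $(1-o(1))\Phi(-z_\delta+\varepsilon/4)$, which eventually exceeds $\delta$. Since $d/k\to0$, we also have $d\sqrt{k/(k+1)}>d-\varepsilon/2$ for large $m$. Thus $V(d-\varepsilon/2)=0$.

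(b) Take $k=m-1$, $d=\rho$, and $a=\varepsilon/2$. Then $V(\rho)=1$. Because $Z_{(m-1)}$ has the law of $-Z_{(1)}$, the failure probability is at most $e^{-\ell}+\Phi(-\rho-z+\varepsilon/2)$. Here $\delta=\Phi(-\rho-z+\varepsilon)$. The first term is $o(\delta)$ because $\log(1/\delta)=O(z^2)$. The second is $o(\delta)$ by the shift inequality. ∎

**Proof of Remarks 1 and 2.** For Remark 1, split each $E_j$ in the proof of Theorem 2(b) according to the realized arrival pattern. One piece has $\mathbb Q$-probability at least $1/(J|\mathcal N|)$, and Lemma EC.1 applies to it. Under $\theta_j$, every trajectory in that piece has the same probability when its pattern is fixed in advance as it has under nature's rule.

For Remark 2, let $x:=V(z_\delta+z_{1/m}+\varepsilon_1)$. The FR policy gives $\mathbb P_\theta(L(h;\theta)>x)\le\Phi(-z_\delta-\varepsilon_1)$. Lemma EC.1 with $\mathbb P=\mathbb P_\theta$ and $\mathbb Q=\mathbb P_{\theta'}$ then gives $\mathbb P_{\theta'}(L(h;\theta)>x)\le\delta$. Finally, $L(h;\theta')\le L(h;\theta)+\varepsilon_2$. ∎

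**Proof of Corollary 1.** Use $mK$ targets indexed by $(\theta,k)$, with failure sets $\{h:L(h;\theta)>\mathrm{VaR}_{\delta'_k}(\pi;\theta)\}$ and radii $z_{\delta_k}+z_{1/(mK)}$. If nature could win, Theorem 2(b) would make $\pi$ fail some target with probability at least $\Phi(-z_{\delta_k}-2z_{1/(mK)})>\delta'_k$. This contradicts the definition of value at risk. The firm therefore wins, and Theorem 2(a) applies. ∎

**Lemma EC.3.** *Under Assumption 2, the filter (5) with an integer $k\ge g$ satisfies*

$$\mathbb E\exp\Big(\tfrac12(1-g/k)A_T(\theta^0)\Big)\le m^k.$$

**Proof.** Use the subscript $0$ for the true model. Define

$$\Lambda:=\sum_\theta\exp\Big(\frac{S_\theta}k-\frac{gC_\theta}{2k^2}\Big),\qquad R:=\Lambda^k\exp(-S_0+C_0/2).$$

We show that $R$ is a supermartingale over customers. For the next customer, let $u_\theta:=a_\theta-Y$, so that $D-Y=u_0+\zeta$. Let $U_1,\dots,U_k$ be independent draws of $u_\theta$ with probabilities $w_\theta$, and let $\bar U$ be their average. The draws have mean zero, $|U_l|\le\Gamma$, and $|\bar U-u_0|\le\Gamma$.

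Expanding the $k$th power shows that $R$ is multiplied by

$$\mathbb E_U\exp\Big((\bar U-u_0)\zeta+\bar Uu_0-\frac{u_0^2}2-\frac g{2k^2}\sum_lU_l^2\Big).$$

By Assumption 2, the conditional mean of this factor over $\zeta$ is at most

$$\mathbb E_U\exp\Big(\frac{\bar U^2}2-\frac g{2k^2}\sum_lU_l^2\Big)=\mathbb E_U\prod_{l=1}^k\exp\Big(x_l-\frac{\Gamma^2U_l^2}{k^2}\Big),\qquad x_l:=\frac{U_l}{k^2}\sum_{i<l}U_i.$$

Here $|x_l|\le\Gamma|U_l|/k\le\Gamma^2/k\le1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the product is at most $\prod_l(1+x_l)$. The latter has mean one because $\mathbb E[x_l\mid U_1,\dots,U_{l-1}]=0$.

Thus $\mathbb E[R]\le m^k$ at the end of the season. Keeping only the true model in $\Lambda$ gives $R\ge\exp(\frac12(1-g/k)C_0)$. Jensen's inequality gives $C_0\ge A_T(\theta^0)$. ∎

**Proof of Theorem 4.** Let $x:=\sqrt{2\log(1/\delta)}$, $a:=\sqrt{2g\log m}$, and $\rho:=x+2\sqrt2\,a$, which is the radius in the statement. Take $k:=\lceil g\rho/a\rceil\ge g$. Then $2k\log m\le\rho a+a^2$ and $g\rho^2/k\le\rho a$. Lemma EC.3 and Markov's inequality give

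$$2\log\mathbb P\big(A_T(\theta^0)>\rho^2\big)\le-\rho^2+2\rho a+a^2=2a^2-(\rho-a)^2\le-x^2.$$

Hence $\theta^0\in\mathcal U_T(\rho)$ with probability at least $1-\delta$. On that event, an optimal strategy for (2) applied to the reports has loss at most $V(\rho)$. ∎

**Proof of Theorem 5.** By backward induction, the continuation values of the discounted game are continuous and nonincreasing in $(A_t(\theta))_\theta$, and reports may be restricted to the interval spanned by the means. Both players therefore have optimal strategies, and the firm's can be chosen Borel.

*Upper bound.* Replace each demand $D$ by the $n$ numbers $D+\sqrt n(Z_l-\bar Z)$, where $Z_1,\dots,Z_n$ are simulated standard normals with average $\bar Z$. These numbers are independent and normal, with the same mean as $D$ and variance $n$. Treating them as $n$ customers leaves the definition of $A_T$ unchanged and gives $g=1+2\Gamma^2/n$.

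Let $k:=\lfloor1/\varepsilon\rfloor+1$ and choose $n$ so that $g\le k\varepsilon$. The optimal strategy for $W(1-\varepsilon)$ guarantees $L(h;\theta)\le W(1-\varepsilon)e^{(1-\varepsilon)A_T(\theta)/2}$ for every $\theta$. By Lemma EC.3, its expected loss is at most $m^kW(1-\varepsilon)$.

*Lower bound.* Define an arrival rule and a law $\mathbb Q$ from nature's optimal strategy for $W(1+\varepsilon)$, as in the proof of Theorem 2(b). For some $\theta$, writing $A:=A_T(\theta)$, the event

$$E:=\{L(h;\theta)\ge W(1+\varepsilon)e^{(1+\varepsilon)A/2}\}$$

has $\mathbb Q(E)\ge1/m$. In the notation of (EC.1), let $\xi:=\exp(\sum_tu_tZ_t+\varepsilon A/2)$. Then $\mathbb E_\theta[L]\ge W(1+\varepsilon)\,\mathbb E_{\mathbb Q}[\mathbf 1_E\xi]$ and $\mathbb E_{\mathbb Q}[\xi^{-\varepsilon}]=1$. Hölder's inequality gives

$$\mathbb Q(E)\le\big(\mathbb E_{\mathbb Q}[\mathbf 1_E\xi]\big)^{\varepsilon/(1+\varepsilon)}\big(\mathbb E_{\mathbb Q}[\xi^{-\varepsilon}]\big)^{1/(1+\varepsilon)}.$$

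Hence $\mathbb E_{\mathbb Q}[\mathbf 1_E\xi]\ge m^{-1-1/\varepsilon}$. ∎

**Proof of Proposition 2.** Fix a schedule. If $\tilde t=T$, its regret is deterministic. Otherwise, the likelihood test after period $\tilde t$ errs with probability $\Phi(-\sqrt{I_{\tilde t}}/2)\le\delta$ under either model. No regret accrues after a correct test. This proves the upper bound.

For the lower bound, choose $\rho\in[0,z_\delta)$ so that none of the finitely many values $I_t(\mathbf p)$ lies in $(4\rho^2,4z_\delta^2)$. After seeing $p_t$, nature knows whether $t=\tilde t$. Before that period, it reports the midpoint of the two means. Both models then have $A_{\tilde t-1}=I_{\tilde t-1}/4\le\rho^2$. From period $\tilde t$ onward, nature reports the means of the model with the larger regret through $\tilde t$. That model survives, and its later regret is nonnegative. Thus $V(\rho)$ is at least the stated minimum, and Theorem 3(b) applies with $z_{1/2}=0$. ∎

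**Proof of Proposition 3.** Posting the price $x/(2\alpha)$ under model $\theta$ costs $(x-\theta)^2/(4\alpha)$ per customer. Also, $\sigma^2A_t(\theta)=\sum_{s\le t}N_s(y_s+\alpha p_s-\theta)^2$, which is defined for every real $\theta$.

*Upper bound on $V$.* We use the completion of squares from $H^\infty$ prediction (Hassibi et al. 1996). Define recursively

$$F_t(\theta):=G\sigma^2A_t(\theta)-\sum_{s=2}^tN_s(x_s-\theta)^2,\qquad x_{t+1}:=\arg\min_{\theta\in\mathbb R}F_t(\theta).$$

For $t<T$, the leading coefficient of the quadratic $F_t$ is $GM_t-(M_t-N_1)$. By the definition of $G$, it is at least $N_{t+1}$ for every feasible continuation. Clearly $F_1\ge0$. If $F_t\ge0$, then $F_t(\theta)\ge N_{t+1}(\theta-x_{t+1})^2$, and so $F_{t+1}\ge0$. Therefore $F_T\ge0$.

The firm posts any price in period 1. In period $t\ge2$ it posts $\hat x_t/(2\alpha)$, where $\hat x_t$ is the point of $\Theta$ nearest to $x_t$. For $\theta\in\Theta$, we have $|\hat x_t-\theta|\le|x_t-\theta|+\eta/2$. The triangle inequality and $F_T\ge0$ give

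$$\sqrt{4\alpha V(\rho)}\le\sigma\rho\sqrt G+\eta\sqrt M/2\qquad\text{for all }\rho\ge0.$$

*Lower bound on $V$.* Let $0\le\rho\le z_\delta$, and take a pattern and a period $t$ that attain $G$. Let $2d$ be the largest multiple of $\eta$ not exceeding $2\sigma\rho/\sqrt{M_{t-1}}$. By hypothesis, $\Theta$ contains points at distance $2d$. Nature reports the midpoint of their means before period $t$, and both survive those periods.

Whatever prices are posted, the average of their losses over periods $2,\dots,t$ is at least $(M_t-N_1)d^2/(4\alpha)$. After seeing $p_t$, nature reports the means of the model with the larger loss for the rest of the season. Since $d\ge\sigma\rho/\sqrt{M_{t-1}}-\eta/2$,

$$\sqrt{4\alpha V(\rho)}\ge\sigma\rho\sqrt G-\eta\sqrt M/2.$$

Substituting both bounds into Theorem 3(b) proves the claim. When $z_\delta\le z_{1/m}$, the lower estimate follows from $\mathrm{VaR}^*_\delta\ge0$. ∎
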